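\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalize]{cleveref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\crefname{problem}{Problem}{Problems}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Near-optimal robustness to random mismatches\\
in point-set registration with arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-set registration asks for the rigid motion that aligns two point clouds. We study it when most
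of $N$ given pairs in $\R^d$ are mismatched, in the sense that their two points are drawn
independently from the two clouds. For noiseless points that are uniform on the sphere, Orozco
Bohorquez, Khoo and Ying showed that about $d^2\sqrt N$ correct pairs suffice, and they left arbitrary
distributions open. We give a polynomial-time algorithm for which $\sqrt N+d$ correct pairs, times a
polylogarithmic factor, suffice for every distribution. Without noise, it recovers the motion exactly
on all but a prescribed constant fraction of the distribution, and everywhere if no hyperplane carries
nearly all of the mass. With noise bounded by a known $\sigma$, its error outside such a fraction is
$\sigma$ times a polylogarithmic factor, where the logarithms now also involve the ratio of the radius
of the clouds to $\sigma$. No density, moment or condition number enters the bounds. For some
distribution, every estimator needs order $\sqrt N+d$ correct pairs.
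\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the alignment of two point clouds in $\R^d$ from a list of pairs of which nearly all are
wrong. A \emph{rigid motion} is a map $g(x)=Rx+t$ with $R$ orthogonal; reflections are allowed. Fix a
ground truth motion $g_0(x)=R_0x+t_0$ and a noise level $\sigma\ge0$. Let $P_0$ be any Borel
probability measure on $\R^d\times\R^d$ such that
\begin{equation}\label{eq:inlier}
  \|y-g_0(x)\|\le\sigma\quad\text{for $P_0$-almost every }(x,y),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The noise may be biased and may depend on $x$. The two clouds
are the marginals $\mu$ and $\nu$ of $P_0$. We observe $N$ independent pairs
\begin{equation}\label{eq:model}
  (x_i,y_i)\sim P:=(1-p)P_0+pP_1,\qquad P_1:=\mu\otimes\nu .
\end{equation}
Pairs drawn from $P_0$ are \emph{uncorrupted}. Pairs drawn from $P_1$ are \emph{corrupted}: both points
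belong to their clouds, but they are matched at random. We call $p\in[0,1)$ the corruption level and put
\begin{equation}
  q:=1-p,\qquad k:=qN,
\end{equation}
so that $k$ is the expected number of uncorrupted pairs. The measure $P_0$ is unknown, and so is the
set of corrupted pairs.

\begin{problem}\label{prob:main}
Given the pairs and $\delta\in(0,1/2]$, find a rigid motion $\hat g$ such that
$\mu\{x:\|\hat g(x)-g_0(x)\|>r\}\le\delta$, with $r\ge 0$ as small as possible.
\end{problem}

An exceptional set cannot be avoided, because $\mu$ may put arbitrarily little mass outside a subspace.
We ask how small $k$ can be if \cref{prob:main} is to be solved for every $P_0$, and whether this limit
can be reached in polynomial time.

\subsection{Previous approaches}

Without corruption, the least squares problem is solved by a singular value decomposition (SVD)
\cite{Sch}. With corruption, the standard tools are random sample consensus \cite{FB}, which needs about
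$q^{-d}$ trials, and the search for a large set of pairs with consistent distances \cite{YSC}.

Our starting point is the work of Orozco Bohorquez, Khoo and Ying \cite{OKY}. They take $\mu$ uniform on
the sphere, $\sigma=0$ and $g_0$ a rotation, and they minimize the least unsquared deviation (LUD)
$\sum_i\|Rx_i-y_i\|$. Relaxing the rotation group to a convex set fails once $p$ exceeds about $0.6$.
The gradient flow on the group itself recovers $R_0$, from any start whose rotation angles relative to
$R_0$ are bounded away from $\pi$, when
\begin{equation}\label{eq:OKY}
  k\gtrsim d^{3/2}(d+\log N)^{1/2}\sqrt N .
\end{equation}
They observe the same behavior for mismatched samples of the Stanford bunny, which is an instance of
\eqref{eq:model}, and they pose the extension to arbitrary distributions as future work.

For $d=3$, Peng, Tsakiris and Vidal \cite{PTV} give conditions for local linear convergence of a
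subgradient method for the LUD, and Peng, Fazlyab and Vidal \cite{PFV} study the tightness of a
semidefinite relaxation of truncated least squares. It is also noted in \cite{PTV} that noiseless data
in general position can be matched by comparing lengths. Such exact comparisons do not settle the
problem in the presence of noise or repeated distances. In general dimension, Shi, Li and Cai \cite{SLC}
treat spherical data with $o(N)$ mismatches. Amir, Kovalsky and Dym \cite{AKD} prove exact recovery when
the uncorrupted pairs dominate in every direction. For noiseless regression, Diakonikolas, Park and
Tzamos \cite{DPT} allow very general distributions at corruption levels below $1/2$. The method closest
to ours is that of Wu, Khoo and Wang \cite{WKW}. They identify the uncorrupted pairs in a
high-dimensional random model from the row sums of an overlap of the two Gram matrices, and our score in
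\cref{sec:score} is a localized and whitened relative of that statistic. We know of no earlier
registration guarantee for $q\to0$ that is uniform over all distributions.

\subsection{Our contributions}

We determine the worst-case number of uncorrupted pairs needed in the model \eqref{eq:model}, up to
logarithmic factors and for fixed $\delta$.
\begin{itemize}
\item We solve \cref{prob:main} in polynomial time from about $\sqrt N+d$ uncorrupted pairs, for every
  distribution, with $r=0$ in the noiseless case and with $r$ at most $\sigma$ times logarithmic factors
  in general. In contrast to \eqref{eq:OKY}, the dimension is added to $\sqrt N$ and does not multiply
  it. All dimensions up to $\sqrt N$ therefore tolerate essentially the same corruption level.
\item We show that order $\sqrt N+d$ uncorrupted pairs are necessary in the worst case, whatever the
  running time.
\end{itemize}

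The additive form has a simple source. On the sphere, $(d/k)\sum_iy_ix_i^\top$ is an unbiased estimate
of $R_0$. Applied to a unit vector $x$, it has an error of order $\sqrt{dN}/k$, but the inner product of
this error with a fixed unit vector $y$ is only of order $\sqrt N/k$. It is thus cheaper to test a pair
than to predict one. For a general distribution such a test is too coarse, since the mass may lie in
tight clusters at many scales. We first locate corresponding neighborhoods in the two clouds, then
rescale and superimpose all of them, and run one whitened test on the result. This removes nearly all
harmful pairs. The few that remain can still dominate some directions, and a second stage removes their
influence by comparison with deliberately mismatched data.

\subsection{Summary of results}

Throughout, $N\ge3$. The letter $c$ denotes universal constants that may change from line to line, and
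$C$ denotes a sufficiently large universal constant in a hypothesis. \emph{With high probability} means
with probability at least $1-cN^{-10}$. Our algorithms are randomized and work with real numbers.
\emph{Polynomial time} means polynomially many, in $N$ and $d$, arithmetic operations, comparisons,
square roots, SVDs and draws of uniform or exponential random variables.

\begin{theorem}[Exact recovery for every distribution]\label{thm:exact}
There is a polynomial-time algorithm, whose input is the data \eqref{eq:model} and $\delta\in(0,1/2]$,
with the following property. If $\sigma=0$ and
\begin{equation}\label{eq:k-exact}
  k\ge C\delta^{-6}(\log N)^{7}\,(\sqrt N+d),
\end{equation}
then with high probability it returns a rigid motion $\hat g$ with
$\mu\{x:\hat g(x)\ne g_0(x)\}\le\delta$. In particular $\hat g=g_0$ if every affine hyperplane has
$\mu$-measure less than $1-\delta$.
\end{theorem}

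With noise, the size of the clouds enters, but only through a logarithm.

\begin{theorem}[Stable recovery for every distribution]\label{thm:stable}
Let $D\ge\sigma>0$ satisfy $P_0\{\max(\|x\|,\|y\|)>D\}\le1/N$, and put $\ell:=\log(ND/\sigma)$. There is
an algorithm, whose input is the data \eqref{eq:model}, $\sigma$, $D$ and $\delta\in(0,1/2]$, with the
following property. If
\begin{equation}\label{eq:k-stable}
  k\ge C\delta^{-6}\ell^{16}\,(\sqrt N+d),
\end{equation}
then it runs in polynomial time and with high probability returns a rigid motion $\hat g$ with
\begin{equation}\label{eq:err-stable}
  \mu\{x:\|\hat g(x)-g_0(x)\|>c\,\delta^{-3}\ell^{6}\sigma\}\le\delta .
\end{equation}
\end{theorem}

Neither algorithm is given $p$. We have not optimized the exponents of $\delta$ and of the logarithms.
The factor $\sqrt N+d$, on the other hand, cannot be improved, even for constant accuracy.

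\begin{theorem}[Recovery failure for every estimator]\label{thm:lower}
For every $d\ge2$ there is a distribution $\mu$ on the closed unit ball, giving measure at most $3/4$ to
each affine hyperplane, with the following property. Let $\sigma=0$ and $k\le(\sqrt N+d)/100$. For every
estimator $\hat g$, even one that knows $\mu$ and $p$, there is a rotation $g_0$ such that the event
\begin{equation}\label{eq:success}
  \mu\{x:\|\hat g(x)-g_0(x)\|\le1/3\}>3/4
\end{equation}
has probability at most $2/3$.
\end{theorem}

The main step towards \cref{thm:exact,thm:stable} is a filter, which needs no assumption on $P_0$ beyond
\eqref{eq:inlier}. On one part of the cloud it predicts $y$ directly. On the rest it accepts almost all
uncorrupted pairs and far fewer corrupted ones.

\begin{theorem}[Filtering corrupted pairs]\label{thm:filter}
Let $\sigma\ge0$, $\gamma\in(0,1/2]$ and $k\ge C\gamma^{-3}(\log N)^7(\sqrt N+d)$. Given the data, $q$,
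$\sigma$ and $\gamma$, one can construct in polynomial time a set $\cX\subseteq\R^d$, a map
$h:\cX\to\R^d$ and a set $\cA\subseteq(\R^d\setminus\cX)\times\R^d$, each of which can be evaluated in
polynomial time, such that with high probability
\begin{align}
  \|h(x)-g_0(x)\|&\le c\gamma^{-1}(\log N)^3\sigma\quad\text{for all }x\in\cX,\label{eq:F1}\\
  \mu(\cX)+P_0(\cA)&\ge1-\gamma,\label{eq:F2}\\
  P_1(\cA)&\le\gamma q.\label{eq:F3}
\end{align}
\end{theorem}

In \cite{OKY} the set of corrupted indices is fixed and has size $N-k$. After a random shuffle, that
model is \eqref{eq:model} conditioned on having exactly $k$ uncorrupted pairs, an event of probability at
least $1/(N+1)$. Hence \cref{thm:exact,thm:stable,thm:filter} also hold there, with probability at least
$1-cN^{-9}$.

\subsection{Organization}

\Cref{sec:pre} collects the concentration inequalities. \Cref{sec:filter} constructs the filter and
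proves \cref{thm:filter}. \Cref{sec:recovery} deduces \cref{thm:exact,thm:stable}, and \cref{sec:lower}
proves \cref{thm:lower}.

\section{Preliminaries}\label{sec:pre}

We write $L:=\lceil\log_2N\rceil$, and $\cB(z,r)$ for the closed ball, where $r=0$ is allowed. For a
measure $Q$ we write $Qf$ for $\int f\,dQ$. For matrices, $\|\cdot\|$ is the operator norm and
$\langle A,B\rangle=\Tr(A^\top B)$. The hypotheses of our upper bounds force $N$ to be large and
$2d+1<N$.

\subsection{Concentration inequalities}

\begin{theorem}[Bernstein's inequality for vectors and matrices, \cite{Pin,Tro}]\label{thm:bernstein}
Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ of dimension at most $N$. Each of the
following bounds holds with probability at least $1-N^{-21}$.
\begin{enumerate}
\item[(a)] If $\|Z\|\le K$, then
  $\|\frac1n\sum_iZ_i-\E Z\|\le c\big(\sqrt{L\,\E\|Z\|^2/n}+KL/n\big)$.
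\item[(b)] If $\|Z\|^2\le K$ and $\E ZZ^\top\preceq I$, then
  $\|\frac1n\sum_iZ_iZ_i^\top-\E ZZ^\top\|\le c\big(\sqrt{KL/n}+KL/n\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Vapnik--Chervonenkis inequality in relative form, {\cite[Section 5.1]{BBL}}]\label{thm:vc}
Let $\hat Q$ be the empirical measure of $n\le N$ independent samples from $Q$. With probability at least
$1-N^{-20}$, every set $S$ in a given class of VC dimension at most $V\ge1$ satisfies
$Q(S)\le2\hat Q(S)+cVL/n$.
\end{theorem}

We apply \cref{thm:vc} to two classes in $\R^d$. Complements of affine subspaces have VC dimension at most
$d+1$. Balls and differences of two balls have VC dimension at most $cd$, because the map
$x\mapsto(x,\|x\|^2)$ turns them into intersections of at most two halfspaces.

\subsection{Expectations over the uncorrupted pairs}

The marginals of $P$ are $\mu$ and $\nu$. Combining the $x$ of one observation with the $y$ of another
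therefore gives a sample from $P_1$. A \emph{batch of size $n$} consists of $n$ samples from $P$ and $n$
samples from $P_1$, built from $3n$ observations that are used nowhere else. If $\hat P$ and $\hat P_1$
are the two empirical measures, we define the signed measure
\begin{equation}
  \hat P_0:=\frac{\hat P-p\hat P_1}{q}.
\end{equation}
This follows the way in which statistical queries are simulated under random label noise \cite{Kea}.

\begin{lemma}\label{lem:estimate}
Let $n=\lfloor N/15\rfloor$, and let $f$ be a fixed function with values in a Euclidean space of dimension
at most $N$ and with $\|f\|\le K$. With probability at least $1-N^{-20}$,
\begin{equation}
  \|\hat P_0f-P_0f\|\le c\left(\sqrt{\frac{L\,P_0\|f\|^2}{k}}
  +\frac{\sqrt{LN\,P_1\|f\|^2}}{k}+\frac{KL}{k}\right).
\end{equation}
\end{lemma}

\begin{proof}
Apply \cref{thm:bernstein}(a) to $\hat Pf$ and to $\hat P_1f$, use
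$P\|f\|^2\le qP_0\|f\|^2+P_1\|f\|^2$, and divide by $q=k/N$.
\end{proof}

Whenever we use a new batch, we condition on all earlier batches and random choices, and we assume that
the conclusions already drawn from them hold.

\section{Proof of \cref{thm:filter}: Filtering corrupted pairs}\label{sec:filter}

We use five batches of size $n=\lfloor N/15\rfloor$ and the parameters
\begin{equation}\label{eq:param}
  m:=\frac{\gamma q}{8},\qquad \theta:=\frac1{(300L)^2},\qquad
  \varepsilon:=\frac{\gamma\theta}{200},\qquad \sigma_*:=\frac{\sigma}{\varepsilon}.
\end{equation}
After adjusting $C$, the hypothesis reads $k\ge\Lambda(\sqrt N+d)$ with $\Lambda:=C\gamma^{-3}L^7$. It
gives
\begin{equation}\label{eq:small}
  \frac{\sqrt N}{k}\le\frac1\Lambda,\qquad \frac dk\le\frac1\Lambda,\qquad
  \frac1k\le\frac1{\Lambda^2},\qquad \frac1{km}\le\frac{8}{\gamma\Lambda^2},\qquad
  \frac{L}{\varepsilon\Lambda}\le\frac{c\,\varepsilon^2}{C},\qquad m>\frac1N .
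\end{equation}
In \cref{sec:anchors} we find pairs of points that correspond under $g_0$. In \cref{sec:partition} we use
them to cut the two clouds into corresponding cells. In \cref{sec:score} we define a score on the
superimposed cells and bound its expectation, and in \cref{sec:filterproof} we estimate it from data.

\subsection{Anchors at every scale}\label{sec:anchors}

Call the $x$'s and the $y$'s of the $n$ samples from $P$ in the first batch the \emph{$x$-landmarks} and
the \emph{$y$-landmarks}. Since $mn\ge\gamma\Lambda d/c$, \cref{thm:vc} shows that with high probability
\begin{equation}\label{eq:net}
  \text{each ball or difference of two balls of $\mu$-measure at least $m$ contains an $x$-landmark,}
\end{equation}
and the same holds for $\nu$ and the $y$-landmarks.

Let $(a,a')$ be an ordered pair of $x$-landmarks, possibly equal, and put $s:=\|a-a'\|+\sigma_*$. Note that
$\sigma\le\varepsilon s$. For every $y$-landmark $b$ and every $\rho\in\{2s,4s,\dots,2Ls\}$ we run a
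\emph{trial} on the second batch. Set
\[
  W:=\cB(a,\rho)\times\cB(b,\rho),\qquad \pi:=P_0(W),\qquad
  \kappa:=\max\{\mu(\cB(a,\rho)),\nu(\cB(b,\rho))\}.
\]
Let $\hat\pi:=\hat P_0(W)$, and define $\hat\kappa$ as $\kappa$ with the marginals of $\hat P$ in place
of $\mu$ and $\nu$. The trial \emph{passes} if $\hat\kappa\ge m$ and $\hat\pi\ge\hat\kappa/4$. If some
trial for $(a,a')$ passes, choose one and record the \emph{anchor} $(u,v,s)$, where
\begin{equation}
  (u,v):=\hat P_0[(x,y)\one_W]/\hat\pi .
\end{equation}
Counting the matches between two neighborhoods is a common heuristic in computer vision \cite{GMS}. The
choice of $\rho$ in the next proof is the ball-growing argument of \cite{Awe}.

\begin{lemma}[Accuracy and existence of anchors]\label{lem:anchors}
With high probability the following hold for all $(a,a')$.
\begin{enumerate}
\item[(a)] If $(a,a')$ yields an anchor $(u,v,s)$, then $\|v-g_0(u)\|\le2\varepsilon s$ and
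  $\|u-a\|\le3Ls$.
\item[(b)] If $\mu(\cB(a,\|a-a'\|))\ge2m$, then $(a,a')$ yields an anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a trial and put $w:=\max\{\kappa,m\}$ and $\beta:=\varepsilon/(100L)$. With the convention $0/0=0$,
the function $f=\one_W\cdot(1,(x-a)/\rho,(y-b)/\rho)$ satisfies
\[
  \|f\|^2\le3,\qquad P_0\|f\|^2\le3w,\qquad P_1\|f\|^2\le3w^2 .
\]
The last bound uses that $P_1$ is a product measure. By \cref{lem:estimate} and \eqref{eq:small},
\begin{equation}\label{eq:trial}
  \|\hat P_0f-P_0f\|\le cw\left(\sqrt{\frac{L}{km}}+\frac{\sqrt{LN}}{k}+\frac{L}{km}\right)
  \le\frac{cw}{\Lambda}\sqrt{\frac L\gamma}\le\beta w .
\end{equation}
In the same way \cref{thm:bernstein}(a) gives $|\hat\kappa-\kappa|\le\beta w$. There are at most $n^3L$
trials, so with high probability these bounds hold for all of them.

(a) For a passing trial, either $w=m\le\hat\kappa$ or $w=\kappa\le2\hat\kappa$. Hence $w\le8\hat\pi$ and
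$\pi\ge\hat\pi-\beta w>0$. Let $(\bar x,\bar y)$ be the mean of $(x,y)$ under $P_0$ conditioned on $W$.
Then $\|\bar x-a\|\le\rho$, and $\|\bar y-g_0(\bar x)\|\le\sigma$ because $g_0$ is affine. We have
\[
  \hat\pi\,(u-\bar x)=(\hat P_0-P_0)[(x-a)\one_W]+(\hat\pi-\pi)(a-\bar x).
\]
By \eqref{eq:trial}, $\|u-\bar x\|\le2\rho\beta w/\hat\pi\le16\beta\rho\le\varepsilon s/2$. Likewise
$\|v-\bar y\|\le\varepsilon s/2$. Both claims follow from $\sigma\le\varepsilon s$ and $\rho\le2Ls$.

(b) The ball $\cB(g_0(a),\|a-a'\|+\sigma)$ has $\nu$-measure at least $2m$, so it contains a $y$-landmark
$b$. For $P_0$-almost every $(x,y)$,
\begin{equation}\label{eq:shift}
  \big|\,\|x-a\|-\|y-b\|\,\big|\le\|a-a'\|+2\sigma\le s .
\end{equation}
Put $\mu_j:=\mu(\cB(a,(2j-1)s))$. Since $\mu_1\ge2m>2^{-L}$ and $\mu_{L+1}\le1$, some $j\le L$ has
$\mu_{j+1}\le2\mu_j$. For $\rho=2js$, \eqref{eq:shift} gives $\mu_j\le\pi\le\kappa\le\mu_{j+1}$. Thus
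$w=\kappa\ge2m$ and $\pi\ge\kappa/2$. It follows that $\hat\kappa\ge m$ and
$\hat\pi\ge(1/2-\beta)\kappa\ge\hat\kappa/4$, so this trial passes.
\end{proof}

List the anchors as $(u_j,v_j,s_j)$ with $s_1\le s_2\le\cdots$. There are at most $n^2$ of them. We call
$\cB(u_j,4Ls_j)$ the \emph{core} of anchor $j$. Every ball is almost covered by cores of at most its own
scale, in the following sense.

\begin{corollary}\label{cor:cover}
Let $\cB$ be any ball of radius $r$. The points of $\cB$ that lie in no core with $s_j\le2r+\sigma_*$ form
a set of $\mu$-measure at most $3m$.
\end{corollary}

\begin{proof}
We may assume $\mu(\cB)>3m$. By \eqref{eq:net}, $\cB$ contains a landmark $a$, so
$\cB\subseteq\cB(a,2r)$. Let $a'$ be a landmark in $\cB(a,2r)$ farthest from $a$. The set
$\cB(a,2r)\setminus\cB(a,\|a-a'\|)$ contains no landmark and so has measure less than $m$. Therefore
$\mu(\cB(a,\|a-a'\|))>2m$. By \cref{lem:anchors}, $(a,a')$ yields an anchor with $s\le2r+\sigma_*$ whose
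core contains $\cB(a,\|a-a'\|)$.
\end{proof}

\subsection{Corresponding partitions of the two clouds}\label{sec:partition}

Given radii $r_j$, define the \emph{cell} of a point in each cloud by
\begin{equation}
  \iota(x):=\min\{j:\|x-u_j\|\le r_j\},\qquad \iota'(y):=\min\{j:\|y-v_j\|\le r_j\},
\end{equation}
with $\min\emptyset=\infty$. A finite index $j$ is \emph{small} if $s_j\le2\sigma_*$ and \emph{large}
otherwise. As in the random partitions of Bartal \cite{Bar}, we take $r_j=(5L+E_j)s_j$ with independent
standard exponential variables $E_j$. We make $20L$ independent draws of the whole sequence $(E_j)$ and
keep one that minimizes $\hat P_0\{\iota(x)\ne\iota'(y)\}$ on the third batch.

\begin{lemma}[Properties of the cells]\label{lem:cells}
With high probability, $5Ls_j\le r_j\le30Ls_j$ for all $j$, and the following hold.
\begin{enumerate}
\item[(a)] $P_0\{\iota(x)\ne\iota'(y)\}\le8\varepsilon$ and $\mu\{\iota(x)=\infty\}\le3m$.
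\item[(b)] For every large $j$ and every $z\in\R^d$,
  $\nu\{y:\iota'(y)=j,\ \|y-z\|\le s_j/5\}\le3m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $E_j$ exceeds $25L$ with probability at most $N^{-25}$, which gives the bounds on $r_j$. By
\cref{lem:anchors}(a), every pair satisfying \eqref{eq:inlier} obeys
\begin{equation}\label{eq:close}
  \|(y-v_j)-R_0(x-u_j)\|\le\sigma+2\varepsilon s_j\le3\varepsilon s_j\quad\text{for all }j .
\end{equation}

(a) Fix such a pair and consider one draw. Let $d_j:=\min\{\|x-u_j\|,\|y-v_j\|\}$, and let $J$ be the
first index with $r_J\ge d_J$. By \eqref{eq:close}, the two cells can differ only if $J$ exists and
$r_J<d_J+3\varepsilon s_J$. Condition on $J=j$. If $s_j=0$, this event is impossible. If $s_j>0$, the
independence of the $E_i$ and the lack of memory of $E_j$ bound its probability by
$1-e^{-3\varepsilon}\le3\varepsilon$. By Fubini's theorem and Markov's inequality, a draw satisfies
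$P_0\{\iota\ne\iota'\}\le6\varepsilon$ with probability at least $1/2$. With high probability some draw
does. By \cref{lem:estimate} and \eqref{eq:small}, all $20L$ estimates have error at most
$c\sqrt L/\Lambda\le\varepsilon$. This proves the first bound. A point in a core has a finite cell, so the
second bound follows from \cref{cor:cover} for $\cB(0,r)$ as $r\to\infty$.

(b) Let $(x,y)$ satisfy \eqref{eq:inlier}, with $y$ in the stated set. Then $x\in\cB(g_0^{-1}(z),r)$ for
$r=s_j/5+\sigma$, and
\[
  2r+\sigma_*\le\left(\tfrac25+2\varepsilon+\tfrac12\right)s_j<s_j .
\]
If $x$ were in the core of an anchor $i$ with $s_i<s_j$, then \eqref{eq:close} would give
$\|y-v_i\|\le5Ls_i\le r_i$, and so $\iota'(y)\le i<j$. Hence $x$ belongs to the exceptional set of
\cref{cor:cover}. Since $P_0$ has marginals $\mu$ and $\nu$, the claim follows.
\end{proof}

\subsection{The score in expectation}\label{sec:score}

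We move all large cells into the unit ball. Define
\begin{equation}
  \xi(x):=\frac{x-u_j}{r_j}\ \text{ if $j=\iota(x)$ is large},\qquad
  \eta(y):=\frac{y-v_j}{r_j}\ \text{ if $j=\iota'(y)$ is large},
\end{equation}
and let $\xi(x)$ and $\eta(y)$ be zero in all other cases. Then $\|\xi\|,\|\eta\|\le1$. Because $\xi$
depends only on $x$ and $\eta$ only on $y$, they are independent under $P_1$. Under $P_0$,
\eqref{eq:close} gives $\|\eta-R_0\xi\|\le\varepsilon$ whenever $\iota(x)=\iota'(y)$. Hence, by
\cref{lem:cells}(a),
\begin{equation}\label{eq:folded}
  P_0\|\eta-R_0\xi\|^2\le\varepsilon^2+4\cdot8\varepsilon\le33\varepsilon .
\end{equation}

Let $\Sigma_\xi:=P_0[\xi\xi^\top]$, $\Sigma_\eta:=P_0[\eta\eta^\top]$ and $M:=P_0[\eta\xi^\top]$. The first
two matrices depend only on the marginals. Let $\hat\Sigma_\xi$ and $\hat\Sigma_\eta$ be their empirical
versions under $\hat P$ on the fourth batch. With $\lambda:=\varepsilon/d$, put
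\begin{equation}
  U:=\big((1+\varepsilon)\hat\Sigma_\xi+\lambda I\big)^{1/2},\qquad
  V:=\big((1+\varepsilon)\hat\Sigma_\eta+\lambda I\big)^{1/2},\qquad \Gamma:=V^{-1}MU^{-1}.
\end{equation}
Thus $\Gamma$ is a regularized canonical correlation matrix. The \emph{score} of a pair is
\begin{equation}\label{eq:score}
  \Delta(x,y):=\|\xi\|^2+\|\eta\|^2-2\langle\eta,\Gamma\xi\rangle .
\end{equation}
The next lemma, which is in the spirit of the Araki--Yamagami inequality \cite{AY}, shows that $\Gamma$ can
stand in for $R_0$ however ill-conditioned $\Sigma_\xi$ is.

\begin{lemma}[Uncorrupted pairs have a small score]\label{lem:score}
With high probability, $U^2\succeq\Sigma_\xi$ and $V^2\succeq\Sigma_\eta$, every pair satisfies
$\Delta\ge\|\eta-\Gamma\xi\|^2$, and $P_0\Delta\le72\varepsilon$.
\end{lemma}

\begin{proof}
Apply \cref{thm:bernstein}(b) to $Z=(\Sigma_\xi+\lambda I)^{-1/2}\xi$ with $K=d/\varepsilon$. By
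\eqref{eq:small}, $KL/n\le c\varepsilon^2/C$, so
\[
  \pm(\hat\Sigma_\xi-\Sigma_\xi)\preceq\tfrac\varepsilon2(\Sigma_\xi+\lambda I).
\]
Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$ and $(1+\varepsilon)\varepsilon/2\le1$, we get
$U^2\succeq\Sigma_\xi$. Since $\Sigma_\xi$ and $\hat\Sigma_\xi$ have trace at most one, we also get
$\Tr U^2\le\Tr\Sigma_\xi+3\varepsilon$. The same bounds hold for $V$ and $\Sigma_\eta$.

For unit vectors $e,e'$, the Cauchy--Schwarz inequality now gives
\[
  \langle e',\Gamma e\rangle=P_0\big[\langle V^{-1}e',\eta\rangle\langle U^{-1}e,\xi\rangle\big]\le1 .
\]
Thus $\|\Gamma\|\le1$, and $\Delta-\|\eta-\Gamma\xi\|^2=\|\xi\|^2-\|\Gamma\xi\|^2\ge0$.

The form $[A,B]:=\langle A,VBU\rangle$ is an inner product on $d\times d$ matrices, and $M=V\Gamma U$.
Expanding $[\Gamma-R_0,\Gamma-R_0]\ge0$, we obtain
\[
  \langle\Gamma,M\rangle\ge2\langle R_0,M\rangle-\langle VR_0,R_0U\rangle
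  \ge2\langle R_0,M\rangle-\tfrac12(\Tr U^2+\Tr V^2).
\]
Consequently
\begin{align*}
  P_0\Delta&=\Tr\Sigma_\xi+\Tr\Sigma_\eta-2\langle\Gamma,M\rangle\\
  &\le2\big(\Tr\Sigma_\xi+\Tr\Sigma_\eta-2\langle R_0,M\rangle\big)+6\varepsilon
  =2P_0\|\eta-R_0\xi\|^2+6\varepsilon ,
\end{align*}
and \eqref{eq:folded} completes the proof.
\end{proof}

\subsection{Proof of \cref{thm:filter} via concentration inequalities}\label{sec:filterproof}

On the fifth batch compute $\hat\Gamma:=V^{-1}\hat P_0[\eta\xi^\top]U^{-1}$, and define $\hat\Delta$ by
\eqref{eq:score} with $\hat\Gamma$ in place of $\Gamma$. The filter is
\begin{gather}
  \cX:=\{x:\iota(x)\text{ is small}\},\qquad h(x):=v_{\iota(x)},\\
  \cA:=\{(x,y):\iota(x)=\iota'(y)\text{ is large and }\hat\Delta(x,y)\le2\theta\}.
\end{gather}
All steps of the construction take polynomial time. The matrix $\hat\Gamma$ need not be close to $\Gamma$
in norm. We only use that $\hat\Delta$ is close to $\Delta$ at most pairs.

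\begin{proof}[Proof of \cref{thm:filter}]
Fix $(x,y)$. Then $\Delta(x,y)-\hat\Delta(x,y)=2(\hat P_0f-P_0f)$ for
\[
  f(x',y'):=\langle V^{-1}\eta(y),\eta(y')\rangle\,\langle U^{-1}\xi(x),\xi(x')\rangle .
\]
Each factor is bounded by $\lambda^{-1/2}$ in absolute value and, by \cref{lem:score}, has second moment at
most one. The factors are independent under $P_1$. Hence
\[
  |f|\le d/\varepsilon,\qquad P_0f^2\le d/\varepsilon,\qquad P_1f^2\le1 .
\]
The last bound does not involve $d$, which is why the dimension does not multiply $\sqrt N$. By
\cref{lem:estimate} and \eqref{eq:small}, with probability at least $1-N^{-20}$,
\begin{equation}\label{eq:scoreerr}
  |\hat\Delta(x,y)-\Delta(x,y)|\le
  c\left(\sqrt{\frac{Ld}{\varepsilon k}}+\frac{\sqrt{LN}}{k}+\frac{Ld}{\varepsilon k}\right)\le\theta .
\end{equation}
Let $\mathcal E$ be the set of pairs at which $|\hat\Delta-\Delta|>\theta$. By Fubini's theorem and
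Markov's inequality, with high probability both $P_0(\mathcal E)$ and $P_1(\mathcal E)$ are at most
$N^{-10}$.

If $\iota(x)=j$ is small, then $\|h(x)-g_0(x)\|\le2\varepsilon s_j+r_j\le62L\sigma/\varepsilon$. This is
\eqref{eq:F1}.

Suppose that $x\notin\cX$ and $(x,y)\notin\cA$. Then $\iota(x)=\infty$, or $\iota(x)\ne\iota'(y)$, or
$\Delta>\theta$, or $(x,y)\in\mathcal E$. By \cref{lem:cells,lem:score} and Markov's inequality, these
events have total $P_0$-measure at most $3m+8\varepsilon+72\varepsilon/\theta+N^{-10}\le\gamma$. This is
\eqref{eq:F2}.

Finally, let $(x,y)\in\cA\setminus\mathcal E$ and $j=\iota(x)$. Then $\iota'(y)=j$ and
$\|\eta-\Gamma\xi\|^2\le\Delta\le3\theta$, so
\[
  \|y-v_j-r_j\Gamma\xi(x)\|\le30Ls_j\sqrt{3\theta}\le s_j/5 .
\]
For each fixed $x$, \cref{lem:cells}(b) bounds the $\nu$-measure of such $y$ by $3m$. Therefore
$P_1(\cA)\le3m+N^{-10}\le\gamma q$, which is \eqref{eq:F3}.
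\end{proof}

\section{Point-set registration from filtered pairs}\label{sec:recovery}

The filter takes $q$ as an input. We first remove this requirement.

\begin{lemma}[Unknown corruption level]\label{lem:unknown}
Let $r\ge0$ and $k\ge C\delta^{-3}\sqrt{NL}$, and put $N':=\lfloor N/2\rfloor$ and
$q':=\lfloor qN'\rfloor/N'$. Suppose that a polynomial-time procedure, given $q'$ and $N'$ independent
pairs from $q'P_0+(1-q')P_1$, returns with high probability a rigid motion $g$ with
$\mu\{\|g(x)-g_0(x)\|>r\}\le\delta^2/10$. Then from the data \eqref{eq:model}, $r$, $\sigma$ and $\delta$,
without knowing $q$, one can find in polynomial time a rigid motion $\hat g$ such that with high
probability $\mu\{\|\hat g(x)-g_0(x)\|>3r+4\sigma\}\le\delta$.
\end{lemma}

\begin{proof}
See \cref{app:unknown}.
\end{proof}

Since $q'\ge q/2$, it suffices to prove \cref{thm:exact,thm:stable} for known $q$, with $\delta^{-3}$ in
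place of $\delta^{-6}$ in \eqref{eq:k-exact} and \eqref{eq:k-stable}, and with $\delta^{-3/2}$ in place of
$\delta^{-3}$ in \eqref{eq:err-stable}. We do so in the rest of this section. In both proofs we build the
filter from the first half of the data, which changes only the constants, and then use the second half.

\subsection{Proof of \cref{thm:exact}: Exact recovery}

\begin{proof}[Proof of \cref{thm:exact}]
Take $\gamma=\delta/20$. Since $\sigma=0$, \eqref{eq:F1} says that $h=g_0$ on $\cX$. From
$\lfloor N/2\rfloor$ unused observations, form the \emph{trusted} pairs $(x_i,h(x_i))$ with $x_i\in\cX$ and
the \emph{candidates} $(x_i,y_i)\in\cA$. Say that $(x,y)$ and $(x',y')$ \emph{conflict} if
$\|x-x'\|\ne\|y-y'\|$. Delete every candidate that conflicts with a trusted pair. Then, as long as two
remaining candidates conflict, delete both. The trusted pairs and the surviving candidates have no
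conflicts. Finite configurations with equal pairwise distances are congruent, so some rigid motion
$\hat g$ fits all of these pairs exactly, and least squares finds one.

By \eqref{eq:F2}, \eqref{eq:F3} and the Chernoff bound, the following hold with high probability for these
observations. The number $k'$ of uncorrupted pairs is at least $k/4$. At most $\gamma k$ uncorrupted pairs
are neither trusted nor candidates. At most $\gamma k$ candidates are corrupted.

Two pairs on the graph of $g_0$ never conflict. Hence an uncorrupted candidate is deleted only together
with a corrupted one. It follows that $\hat g(x_i)\ne g_0(x_i)$ for at most $2\gamma k\le8\gamma k'$
uncorrupted pairs. Given the set of uncorrupted indices, their $x_i$ are independent samples from $\mu$.
The set $\{\hat g=g_0\}$ is an affine subspace, so \cref{thm:vc} gives
\[
  \mu\{\hat g\ne g_0\}\le16\gamma+cdL/k\le\delta .
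\]
If $\hat g\ne g_0$, then this subspace lies in a hyperplane, which must have measure at least $1-\delta$.
\end{proof}

\subsection{Proof of \cref{thm:stable}: Stable recovery}

With noise we fit $\hat g$ to a matrix of second moments. The accepted corrupted pairs are few, but they may
still dominate this matrix in some directions. We can remove their influence because we can sample from
their law. Set
\begin{equation}
  T:=\left\lceil\log_2\frac{N^4D^2}{\sigma^2}\right\rceil,\qquad
  \alpha:=\frac{\delta}{8TL},\qquad \tau:=\frac1{12L},\qquad \gamma:=\frac{\alpha\tau}{2}.
\end{equation}
Since $T,L\le c\ell$, we have $\gamma^{-1}\le c\ell^3/\delta$, and \cref{thm:filter} applies. Let
$\sigma_1$ be the larger of $\sigma$ and the right-hand side of \eqref{eq:F1}. Then
$\sigma_1\le c\ell^6\sigma/\delta\le N\sigma/10$.

To a pair $(x,y)$ we attach a vector $z\in\R^{2d+1}$, equal to $(x,h(x),D)$ if $x\in\cX$ and to $(x,y,D)$
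otherwise. Let $Q_0$ be the image under this map of the restriction of $P_0$ to
$(\cX\times\R^d)\cup\cA$. Let $Q_1$ be the image of the restriction of $(p/q)P_1$ to $\cA$. By
\eqref{eq:F2} and \eqref{eq:F3}, $Q_0$ has mass between $1-\gamma$ and $1$, and $Q_1$ has mass at most
$\gamma$. Moreover,
\begin{equation}\label{eq:observable}
  Q_1f=P_1\big[\tfrac pq\one_\cA\,f(z)\big],\qquad
  (Q_0+Q_1)f=P\big[\big(\one_{\{x\in\cX\}}+\tfrac1q\one_\cA\big)f(z)\big].
\end{equation}
Both expressions can be estimated from a batch, with weights in $[0,1/q]$. For a bounded Borel set
$S\subseteq\R^{2d+1}$, write
\[
  H_0(S):=Q_0[zz^\top\one_S],\qquad H_1(S):=Q_1[zz^\top\one_S],\qquad H(S):=H_0(S)+H_1(S).
\]
We divide the unused data into $T(L+1)$ batches of size at least $N/(cTL)$. The next lemma combines
spectral filtering in many directions at once \cite{DKK,DHL} with recursive preconditioning of a covariance
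matrix \cite{KLSU}.

\begin{lemma}[Halving an upper bound on the second moments]\label{lem:halve}
Suppose we are given $S$ and $G\succ0$ with $H(S)\preceq G$. Using $L+1$ batches, we can compute a set
$S'\subseteq S$, cut out of $S$ by at most $L$ quadratic inequalities, and a matrix $G'\succ0$, such that
with probability at least $1-N^{-20}$
\begin{equation}
  Q_0(S\setminus S')\le L\alpha,\qquad H(S')\preceq G'\preceq H_0(S')+\tfrac12G .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta:=G^{-1/2}z$. Start with $S'=S$ and $\cV_0=\R^{2d+1}$. For $j=0,\dots,L-1$, as long as
$\cV_j\ne\{0\}$, let $\Pi_j$ be the orthogonal projection onto $\cV_j$ and do the following.
\begin{enumerate}
\item Remove from $S'$ the points with $\|\Pi_j\zeta\|^2>\alpha^{-1}\dim\cV_j$.
\item On a new batch, compute the empirical version $\hat B_j$ of $B_j:=Q_1[\zeta\zeta^\top\one_{S'}]$.
\item Let $\cV_{j+1}\subseteq\cV_j$ be the span of the eigenvectors of $\Pi_j\hat B_j\Pi_j$ with eigenvalue
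  greater than $2\tau$.
\end{enumerate}
Finally, compute the empirical version $\hat H$ of $H(S')$ on a new batch, and put $G':=\hat H+\tau G$.

Since $Q_0[\|\Pi_j\zeta\|^2\one_S]\le\dim\cV_j$, each removal costs $Q_0$-measure at most $\alpha$. After the
first removal, $\|\zeta\|^2\le(2d+1)/\alpha$ on $S'$. Let $Z$ be $\zeta\one_{S'}$ times the square root of
either weight in \eqref{eq:observable}. Then $\|Z\|^2\le(2d+1)/(\alpha q)$ and $\E ZZ^\top\preceq I$. The
hypothesis on $k$ makes $dTL^2/(\alpha k)$ an arbitrarily small multiple of $\tau^2$. By
\cref{thm:bernstein}(b), with the stated probability,
\[
  \|\hat B_j-B_j\|\le\tau\ \text{ for all }j,\qquad \pm(\hat H-H(S'))\preceq\tau G .
\]

Every unit vector $e\in\cV_{j+1}$ has $e^\top B_je\ge\tau$. Since $Q_1$ has mass at most $\gamma$, step 1
gives
\[
  \tau\dim\cV_{j+1}\le\Tr(\Pi_jB_j\Pi_j)\le\frac\gamma\alpha\dim\cV_j=\frac\tau2\dim\cV_j .
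\]
As $2d+1<2^L$, the subspaces reach $\{0\}$ within $L$ steps. Any vector $e$ is therefore an orthogonal sum of
at most $L$ vectors $e_j\in\cV_j\cap\cV_{j+1}^\perp$, and $e_j^\top B_je_j\le3\tau\|e_j\|^2$. Let
$B:=Q_1[\zeta\zeta^\top\one_{S'}]$ for the final set $S'$. Then $0\preceq B\preceq B_j$ for all $j$, so
\[
  \|B^{1/2}e\|\le\sum_j\|B^{1/2}e_j\|\le\sqrt{3\tau}\sum_j\|e_j\|\le\sqrt{3\tau L}\,\|e\|=\tfrac12\|e\|.
\]
This means $H_1(S')\preceq G/4$. Hence $H(S')\preceq G'\preceq H_0(S')+(1/4+2\tau)G$, and
$1/4+2\tau\le1/2$.
\end{proof}

\begin{proof}[Proof of \cref{thm:stable}]
For $g(x)=Rx+t$, define the $d\times(2d+1)$ matrix $W_g:=[\,R,\ -I,\ t/D\,]$ and put
$F_g(G):=\Tr(W_gGW_g^\top)$. Then $W_g(x,y,D)=g(x)-y$, and $F_g$ is linear and monotone in $G$. We have
$\|W_{g_0}z\|\le\sigma_1$ for $Q_0$-almost every $z$, so $F_{g_0}(H_0(S))\le\sigma_1^2$ for every $S$.

Start from $S_0:=\{\|z\|\le ND\}$ and $G_0:=2N^2D^2I$, so that $H(S_0)\preceq G_0$. If a pair satisfies
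\eqref{eq:inlier} and $\|x\|,\|y\|\le D$, then $\|z\|\le3D+\sigma+\sigma_1\le ND$. Hence
$Q_0(S_0)\ge1-\gamma-1/N$. The existence of such a pair also gives $\|t_0\|\le3D$, and so
\[
  F_{g_0}(G_0)\le2N^2D^2(2d+9)\le N^4D^2 .
\]
Apply \cref{lem:halve} $T$ times to obtain $(S_i,G_i)$ for $i\le T$. With high probability every application
succeeds, and then $F_{g_0}(G_{i+1})\le\sigma_1^2+F_{g_0}(G_i)/2$. Therefore
\[
  F_{g_0}(G_T)\le2\sigma_1^2+2^{-T}N^4D^2\le3\sigma_1^2,\qquad
  Q_0(S_T)\ge1-\gamma-\frac1N-TL\alpha\ge1-\frac\delta2 .
\]

Let $\hat g$ minimize $F_g(G_T)$ over all rigid motions. Minimizing first over $t$ leaves
$\Tr([R,-I]\,\tilde G\,[R,-I]^\top)$, where $\tilde G$ is the Schur complement of the last diagonal entry of
$G_T$. For orthogonal $R$ this is an affine function of $R$, so one SVD gives $\hat g$ \cite{Sch}. Now
\[
  Q_0\big[\|W_{\hat g}z\|^2\one_{S_T}\big]=F_{\hat g}(H_0(S_T))\le F_{\hat g}(G_T)\le F_{g_0}(G_T)
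  \le3\sigma_1^2 .
\]
By Markov's inequality, $\|W_{\hat g}z\|\le\sigma_1\sqrt{6/\delta}$ on a set of $Q_0$-measure at least
$1-\delta$. Almost everywhere on this set,
\[
  \|\hat g(x)-g_0(x)\|=\|W_{\hat g}z-W_{g_0}z\|\le\big(1+\sqrt{6/\delta}\big)\sigma_1
  \le c\,\delta^{-3/2}\ell^6\sigma .
\]
The $x$-marginal of $Q_0$ is at most $\mu$, so the same bound holds on a set of $\mu$-measure at least
$1-\delta$. The hypothesis on $k$ implies $T\le N$, so the running time is polynomial.
\end{proof}

\section{Proof of \cref{thm:lower}: Regime where no estimator succeeds}\label{sec:lower}

The hard distribution has a discrete part, which forces $k\gtrsim\sqrt N$, and a spherical part, which forces
$k\gtrsim d$. Let $E$ be the span of the coordinate vectors $e_3,\dots,e_d$. Let $\mu'$ be uniform on the
unit sphere of $E$, or the point mass at $0$ if $d=2$. We take
\begin{equation}
  \mu:=\tfrac12\,\mathrm{Unif}\{\pm e_1,\pm e_2\}+\tfrac12\,\mu' .
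\end{equation}
A hyperplane that contains $E$ contains at most two of the points $\pm e_1,\pm e_2$. Any other hyperplane has
$\mu'$-measure at most $1/2$. In both cases its $\mu$-measure is at most $3/4$. All rotations used below
preserve $\mu$, so $P_1=\mu\otimes\mu$ does not depend on them.

\begin{proof}[Proof of \cref{thm:lower}]
First suppose that $k\le\sqrt N/10$, so that $Nq^2\le1/100$ and $p\ge9/10$. Compare the rotations $I$ and
$\mathrm{diag}(-1,-1,1,\dots,1)$. The two laws of an observation differ only at the eight points $(a,\pm a)$
with $a\in\{\pm e_1,\pm e_2\}$. At each of them, one law has mass $p/64$ and the other has mass $p/64+q/8$.
Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $8q^2/p\le9q^2$. By
Pinsker's inequality, the two laws of the data have total variation distance at most $\sqrt{9Nq^2/2}<1/3$.
The event \eqref{eq:success} requires accuracy $1/3$ at three or more of the points $\pm e_1,\pm e_2$, so no
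output satisfies it for both rotations. For one of the two, its probability is thus at most $2/3$.

Now suppose that $k>\sqrt N/10$. Then $d>9\sqrt N$, so $d\ge10$ and $k\le d/90$. Let $R_0$ fix $e_1$ and $e_2$
and act on $E$ as a uniformly random rotation. Let $F$ be the span of those uncorrupted $x_i$ that lie in $E$,
and let $F'$ be its orthogonal complement in $E$. Draw $x\sim\mu'$ independently and write $x=x_F+x_{F'}$.
Since $\E\dim F\le k$, we have $\E\|x_F\|^2\le k/(d-2)\le1/72$. By Markov's inequality,
\[
  \Pr\{\|x_{F'}\|^2<1/2\}\le\frac1{36},\qquad \Pr\{\dim F'<2\}\le\frac{k}{d-3}\le\frac1{63}.
\]
Suppose that neither event occurs. Condition on $x$, the data, the set of corrupted indices and the randomness
of the estimator. This reveals only the restriction of $R_0$ to $F$. Hence $R_0x$ is uniform on a sphere of
radius at least $1/\sqrt2$ in an affine space of dimension at least two. The vertices of a square inscribed in
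a great circle of this sphere are at distance at least one from each other, so a ball of radius $1/3$ contains
at most one of them. Averaging over rotations of the square shows that such a ball has probability at most
$1/4$. Altogether,
\[
  \E\,\mu'\{x:\|\hat g(x)-R_0x\|\le1/3\}\le\frac14+\frac1{36}+\frac1{63}<\frac3{10}.
\]
The event \eqref{eq:success} requires this $\mu'$-measure to exceed $1/2$. Its probability is therefore at most
$3/5$ on average over $R_0$, and so for some $R_0$.
\end{proof}

\section{Conclusion}

Under random mismatches, $\sqrt N+d$ uncorrupted pairs are necessary in the worst case. Up to logarithmic
factors they are also sufficient, in polynomial time and for every distribution, to register all but a fixed
fraction of the cloud. Equivalently, the sample size needed at corruption level $p$ is
$(1-p)^{-2}+d(1-p)^{-1}$, up to such factors. Thus the tolerance of any corruption level $p<1$ that \cite{OKY}
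found on the sphere does not depend on symmetry, although our algorithm is not the LUD gradient flow.

The algorithm is designed for the proof. Its constants are large and we have not tested it numerically. It
remains open whether the error in \cref{thm:stable} can be reduced to a constant multiple of $\sigma$ with as
few uncorrupted pairs, and whether the same bounds hold when the corrupted and uncorrupted pairs have different
marginals, as happens for partially overlapping clouds.

\appendix
\section{Proof of \cref{lem:unknown}: Unknown corruption level}\label{app:unknown}

\begin{proof}[Proof of \cref{lem:unknown}]
Run the procedure on the first $N'$ observations, once for each input value $1/N',2/N',\dots,1$. If a run is
undefined or exceeds the time bound, let it return the identity. This gives $N'$ candidates.

Given the set of uncorrupted indices, the law of these observations does not depend on $q$. A fixed set of size
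$K$ is at most $(q/q')^K\le(1+1/\lfloor qN'\rfloor)^K$ times as likely under $q$ as under $q'$. This ratio is at
most $e^4$ when $K\le2qN'$, which holds with high probability. So with high probability the run with input $q'$
returns a \emph{good} candidate $g$, meaning that $\mu\{\|g(x)-g_0(x)\|>r\}\le\delta^2/10$.

For each candidate put $E_g:=\{(x,y):\|y-g(x)\|>r+\sigma\}$. A good candidate has $P_0(E_g)\le\delta^2/10$. Form
one batch from the remaining data. By \cref{thm:bernstein}(a), with high probability all the estimates
$\hat P(E_g)$ and $\hat P_1(E_g)$ have error at most $\omega:=c\sqrt{L/N}\le q\delta^3/100$.

If some candidate has $\hat P_1(E_g)\le\delta/4$, return it. Then $P_1(E_g)\le\delta/3$. Take independent
$(x,y)\sim P_0$, $x'\sim\mu$ and $y'\sim\nu$. The pairs $(x',y)$, $(x',y')$ and $(x,y')$ each have law $P_1$, and
\[
  \|y-g(x)\|\le\|y-g(x')\|+\|g(x')-y'\|+\|y'-g(x)\| .
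\]
With probability at least $1-\delta$ the right-hand side is at most $3(r+\sigma)$. The claim follows from
\eqref{eq:inlier}.

Otherwise every candidate has $\hat P_1(E_g)>\delta/4$ and $P_1(E_g)\ge\delta/5$. Return a candidate $\hat g$
that minimizes $\hat P(E_g)/\hat P_1(E_g)$. This ratio estimates
\[
  \frac{P(E_g)}{P_1(E_g)}=p+q\,\frac{P_0(E_g)}{P_1(E_g)}
\]
with error at most $\omega(1+5/\delta)(4/\delta)\le q\delta/4$. For a good candidate the true ratio is at most
$p+q\delta/2$, so for $\hat g$ it is at most $p+q\delta$. Hence $P_0(E_{\hat g})\le\delta$, and the claim again
follows from \eqref{eq:inlier}.
\end{proof}

\end{document}
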